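\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm, enumerate, geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propn}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\note}{\medskip\noindent\textbf{Note.} }
\title{The Diaconis-Holmes-Neal Markov Chain Sampler\\ With a Fixed Budget of Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent The Diaconis-Holmes-Neal sampler moves persistently along a path of $n$ states and occasionally flips its direction. Convergence proofs for log-concave and unimodal probabilities work by finding trajectories with only a few flips. We ask what a flip is worth. If at most $k$ of $t$ steps may be flips, and their times are chosen without knowledge of the target, how small can the error be made over all unimodal targets?

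\medskip\noindent For $t\ge 8kn$, we show that the answer lies between $(kn/52t)^k$ and $(4kn/t)^k$. This holds in variation distance and in $L^2$, and for $k\ge2$ it also holds for the maximum relative error. Thus one flip already gives convergence in order $n$ steps, and each further flip gains one more power of $t$. The schedule that attains the upper bound does not depend on $n$. With unlimited flips, no schedule beats $e^{-ct/n}$, for an absolute constant $c$. With one flip, the best $L^2$ error is asymptotic to $\sqrt{(n^2-1)/3}\,/(et)$ as $t\to\infty$.
\end{abstract}

\section{Introduction}

Let $n\ge2$, and let $\mu$ be a positive probability on $\{1,\dots,n\}$. When $\mu$ is uniform, the nearest-neighbor Metropolis algorithm needs order $n^2$ steps to converge. Diaconis, Holmes, and Neal \cite{DHN} reduced this to order $n$ by attaching a direction $\epsilon=\pm1$ to the position $j$. With $\mu(0)=\mu(n+1)=0$, one step of their sampler has two parts.
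\begin{enumerate}
\item Move from $(\epsilon,j)$ to $(-\epsilon,j+\epsilon)$ with probability $\min\{1,\mu(j+\epsilon)/\mu(j)\}$, and otherwise remain at $(\epsilon,j)$.
\item Reverse the sign of the first coordinate, except with a small probability $\theta$.
\end{enumerate}
In the terminology of Hildebrand and Lange \cite{HL}, a step that includes the reversal is a \emph{shift} (to $(\epsilon,j+\epsilon)$) or a \emph{jump} (to $(-\epsilon,j)$). A step that omits it is a flip or a stationary move. We call both of these last two a \emph{flip}.

Take $\theta=1/n$. Hildebrand \cite{Hil} proved that order $n$ steps suffice in variation distance for all log-concave $\mu$, using trajectories with one flip. Lange treated special unimodal families, mostly with one or two flips; see the account in \cite{HL}. Hildebrand and Lange \cite{HL} consider general unimodal $\mu$, with a constant that may depend on $\mu$. They insert an unspecified number of flips into a trajectory so that it arrives at exactly the required time. They also ask about the $L^2$ norm, in which the sampler needs order $n\log n$ steps even when $\mu$ is uniform \cite{DHN}.

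In these arguments the number of flips belongs to the proof. We make it a parameter of the algorithm.
\begin{quote}
\emph{A run has exactly $t$ steps, of which at most $k$ may be flips. What is the smallest error that can be guaranteed for every unimodal $\mu$?}
\end{quote}
With no flips, the sampler is deterministic for uniform $\mu$ and does not converge. For $k\ge1$ and $t\ge16n$ we show that, up to absolute constant factors,
\[
\log\frac1{\text{optimal error}}\ \asymp\ k\log\Bigl(1+\frac{t}{kn}\Bigr).
\]
The upper bounds hold in norms in which independent flips give no uniform guarantee. Indeed, if $\theta>0$, the original sampler stays at $(+1,n)$ for $t$ steps with probability $\theta^t$. Its $L^2$ error at time $t$ therefore tends to infinity as $\mu(n)\to0$.

Several earlier results are related. Gade and Overton \cite{GO} optimized constant flip rates for the uniform target. Apers, Ticozzi, and Sarlette \cite{ATS} showed that lifts built from the target, and suitably initialized, can mix in diameter time. Chatterjee \cite{Cha} and Eberle and L\"orler \cite{EL} bounded time averages by a singular value gap. In particular, \cite[Theorem 7]{EL} gives an error of order $1/t$ when the \emph{length} of the run is uniformly random. Lemma~\ref{contraction} below shows that one random flip has the same effect in a run of fixed length. We know of no earlier bounds, upper or lower, on the optimal error for a given number of flips.

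Some of our tools are borrowed. Returns to a basepoint were used in \cite{Hil,HL}, and solving Poisson's equation by excursions is standard \cite{MT}. The telescoping of $I-M^*M$ in Step 1 is a basic device in the theory of contractions \cite{SF}. Step 4 is modeled on the polynomial method for small-error algorithms \cite{BCWZ}. Inequality \eqref{LW} is a discrete form of the Lee-Wolfenstein bound on the overlap of decaying states \cite{LW}. No convergence theorem from the papers above is used.

Section~\ref{main} contains the results and their proofs. Section~\ref{conclusion} lists what remains open.

\section{The Sampler With Scheduled Flips}\label{main}

\subsection{Introducing Scheduled Flips}

Throughout, $\mu$ is unimodal: $\mu(1)\le\dots\le\mu(j^*)\ge\dots\ge\mu(n)$. The two states $(\pm1,j^*)$ are the \emph{basepoints}. Let $K$ be the transition matrix of the first part of a step, and let $S$ be the matrix that reverses the sign. A flip has matrix $K$, and any other step has matrix $T=KS$.

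\begin{defn}
A \emph{schedule} is a random set $F\subseteq\{1,\dots,t\}$ of flip times, chosen independently of the other randomness in the sampler. Its transition matrix is $Q=\E[M_1\cdots M_t]$, where $M_s=K$ for $s\in F$ and $M_s=T$ otherwise. If $J_t$ is the final position and $x$ is the initial state, the \emph{error} is
\[
d_p=\left\|\frac{P_x(J_t=\cdot\,)}{\mu}-1\right\|_{L^p(\mu)} .
\]
The \emph{optimal error} is
\[
\Err_p(n,t,k)=\inf_{F:\ |F|\le k}\ \ \sup_{\mu\ \mathrm{unimodal}}\ \max_x\ d_p .
\]
\end{defn}

Here $d_1$ is twice the variation distance, $d_2^2$ is the chi-square distance, and $d_\infty$ is the maximum relative error. We have $d_1\le d_2\le d_\infty$. The original sampler is the schedule that contains each time independently with probability $\theta$.

Give the $2n$ states the measure $m(\epsilon,j)=\mu(j)$, of total mass $2$. Norms, inner products, and adjoints refer to $L^2(m)$ unless we say otherwise. The Markov matrices $K$ and $S$ are self-adjoint, and $S^2=I$. Hence $T$ is a contraction, and
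\begin{equation}\label{skew}
U:=T^*=SK=STS .
\end{equation}
If a measure $\nu$ has density $f$ with respect to $m$, then $\nu T$ has density $Uf$.

The value of $\epsilon(-1)^j$ splits the states into two \emph{classes}. Each class has exactly one state at each position. The matrix $K$ preserves the classes, while $S$ and $T$ exchange them. Let $H$ be the space of functions with $m$-integral zero on each class. It is invariant under $K$ and $S$. For a state $x$ in the class $\Cl$, put
\[
f_x=\mathbf 1_x/m(x)-\mathbf 1_{\Cl}.
\]
This is the orthogonal projection of $\mathbf 1_x/m(x)$ onto $H$, so $\langle g,f_x\rangle=g(x)$ for all $g\in H$.

Adding or removing a flip at time $t$ does not change $J_t$. We may therefore assume that a schedule with $|F|\le k$ also has $|F|\equiv k\pmod2$, and we always do so. The class of the final state is then determined by $x$, and
\begin{equation}\label{error}
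d_p=\|Q^*f_x\|_{L^p(m)} .
\end{equation}

\subsection{Proving the Main Results}

\begin{theorem}\label{budget}
Suppose $n\ge2$, $k\ge1$, and $t\ge8kn$. Then
\[
\left(\frac{kn}{52\,t}\right)^k\le\Err_1(n,t,k)\le\Err_2(n,t,k)\le\left(\frac{4kn}{t}\right)^k .
\]
If $k\ge2$, the same upper bound holds for $\Err_\infty(n,t,k)$. Moreover:
\begin{enumerate}[(a)]
\item The upper bounds are attained by the following schedule. Wait $\lfloor t/4\rfloor$ steps, and then make one uniformly placed flip in each of $k$ consecutive blocks of $\lfloor t/2k\rfloor$ steps, independently.
\item The lower bound holds even if $\mu(j)$ is known to be proportional to $q^j$ for some $q\in[1-2k/t,1]$, and the sampler starts at $(+1,1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{unlimited}
There is an absolute constant $c$ such that $\Err_1(n,t,k)\ge e^{-ct/n}$ for all $t\ge n\ge2$ and all $k$.
\end{theorem}

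\begin{theorem}\label{exact}
For each fixed $n\ge2$,
\[
\lim_{t\to\infty}t\,\Err_2(n,t,1)=\frac1e\sqrt{\frac{n^2-1}{3}} .
\]
\end{theorem}

The first two theorems cover every budget.

\begin{corol}
Suppose $t\ge16n$ and $k\ge1$. Let $p\in\{1,2\}$, or let $p=\infty$ and $k\ge2$. Then $\log(1/\Err_p(n,t,k))$ lies between two absolute positive multiples of $k\log(1+t/(kn))$.
\end{corol}

\begin{proof}
For $k\le t/(8n)$, this is Theorem~\ref{budget}. For larger $k$, the quantity $k\log(1+t/(kn))$ is of order $t/n$. Apply Theorem~\ref{unlimited}, and apply Theorem~\ref{budget} with only $\lfloor t/(8n)\rfloor\ge2$ flips.
\end{proof}

\noindent The proofs have five steps.
\begin{enumerate}
\item We show that one uniformly placed flip acts like a time average.
\item We solve Poisson's equation for the sampler without flips.
\item We combine these to obtain the upper bounds.
\item We obtain the lower bounds from geometric probabilities.
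\item We find the exact constant for one flip.
\end{enumerate}

\subsubsection{Step 1}

For an operator $M$ and $L\ge1$, write $V_L(M)=\sum_{s=0}^{L-1}(M^*)^sM^{L-1-s}$.

\begin{lemma}\label{contraction}
If $M$ is a contraction on a Hilbert space, then $\|V_L(M)(I-M^2)\|\le2$ for every $L$.
\end{lemma}

\begin{proof}
Take unit vectors $f$ and $g$. Put $f_i=M^if$, $g_i=M^ig$, and $\Delta=I-M^*M\ge0$. Then
\begin{align*}
\langle V_L(M)(I-M^2)f,g\rangle
&=\sum_{s=0}^{L-1}\langle f_{L-1-s},g_s\rangle-\sum_{s=0}^{L-1}\langle f_{L+1-s},g_s\rangle\\
&=\langle f,g_{L-1}\rangle-\langle f_{L+1},g\rangle+\sum_{s=0}^{L-2}\langle\Delta f_{L-1-s},g_s\rangle .
\end{align*}
The second line pairs term $s$ of the first sum with term $s+1$ of the second.

Let $\alpha=\|f_L\|$ and $\beta=\|g_{L-1}\|$. Since $\langle\Delta g_s,g_s\rangle=\|g_s\|^2-\|g_{s+1}\|^2$, and likewise for $f$,
\[
\sum_{s=0}^{L-2}\langle\Delta g_s,g_s\rangle=1-\beta^2,\qquad
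\sum_{s=0}^{L-2}\langle\Delta f_{L-1-s},f_{L-1-s}\rangle\le1-\alpha^2 .
\]
By the Cauchy-Schwarz inequality, the modulus of the whole expression is at most
\[
\beta+\alpha+\sqrt{(1-\alpha^2)(1-\beta^2)}\le\alpha+\beta+1-\alpha\beta=2-(1-\alpha)(1-\beta)\le2 .\qedhere
\]
\end{proof}

A block of $L$ steps with one uniformly placed flip has matrix $\Gamma_L=L^{-1}\sum_{s=0}^{L-1}T^sKT^{L-1-s}$. By \eqref{skew},
\[
\Gamma_L=L^{-1}KV_L(T),\qquad \Gamma_L^*=L^{-1}SV_L(U)\,U .
\]
Lemma~\ref{contraction} therefore gives
\begin{equation}\label{block}
\|\Gamma_L(I-T^2)\|\le\frac2L,\qquad\|\Gamma_L^*(I-U^2)\|\le\frac2L .
\end{equation}

\note Unimodality has not been used. For any positive $\mu$, the norm of $\Gamma_L$ on $H$ is at most $2/(\gamma L)$, where $\gamma$ is the least singular value of $I-T^2$ on $H$. Inequality \eqref{block} holds for every lifted chain that satisfies \eqref{skew}.

\subsubsection{Step 2}

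\begin{lemma}\label{hit}
From any state, the chain with matrix $T^2$ reaches the basepoint of its class within $n-1$ steps. From a basepoint, it returns within $n$ steps. The same is true for $U^2$.
\end{lemma}

\begin{proof}
Arrange the states on a cycle in the order $(+1,1),\dots,(+1,n),(-1,n),\dots,(-1,1)$. A shift advances one place. A jump from $(+1,j)$ requires $\mu(j+1)<\mu(j)$, so $j\ge j^*$, and it passes over only positions larger than $j$. Similarly, a jump from $(-1,j)$ requires $j\le j^*$, and it passes over only positions smaller than $j$.

Thus $T$ always advances and never passes over a basepoint. It reaches either basepoint within $2n-1$ steps and returns to it within $2n$ steps. Visits to the starting class occur at even times, which proves the claims for $T^2$. For $U^2$, use $U=STS$.
\end{proof}

Let $\varsigma^2=\sum_j\mu(j)(j-j^*)^2$.

\begin{lemma}\label{poisson}
In each of the following cases, $f=(I-U^2)h$ for a function $h$ with the stated bound.
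\begin{enumerate}[(a)]
\item If $f\in H$, then $\|h\|\le(n-1)\|f\|$.
\item If $f=f_b$ for a basepoint $b$, then $\|h\|\le\min\{(n-1)/2,\,2\varsigma\}$.
\item If $f=U^rf_x$ for any state $x$ and any $r\ge2n-2$, then $\|h\|\le(n-1)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(Z_i)$ have matrix $U^2$, and let $\tau\le n-1$ be the first time it is at a basepoint. Put $h(x)=\E_x\sum_{i<\tau}f(Z_i)$. Then $(I-U^2)h=f$ away from the basepoints. Both sides belong to $H$, so they also agree at the basepoints. Finally, $|h|\le\sum_{i=0}^{n-2}U^{2i}|f|$.

(b) Let $(Y_i)$ have matrix $T^2$ and start at $b\in\Cl$, and let $R\le n$ be its return time. The cycle formula for the stationary distribution gives
\begin{equation}\label{cycle}
m|_{\Cl}=m(b)\,\E\sum_{i<R}\delta_{Y_i},\qquad m(b)\,\E R=1 .
\end{equation}
Put $\eta=m(b)\,\E\sum_{i<R}i\,\delta_{Y_i}$. By the Markov property, $\eta T^2=m(b)\,\E\sum_{i=1}^R(i-1)\delta_{Y_i}$. Hence
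\[
\eta T^2-\eta=m(b)\,\E\Bigl[R\,\delta_b-\sum_{i<R}\delta_{Y_i}\Bigr]=\delta_b-m|_{\Cl}.
\]
The density $a=\eta/m$ therefore satisfies $(U^2-I)a=f_b$. It vanishes off $\Cl$, and $0\le a\le n-1$ by \eqref{cycle}. Taking $h=\frac{n-1}2\mathbf 1_{\Cl}-a$ gives the first bound.

For the second bound, take $h=-a$. By \eqref{cycle} and the Cauchy-Schwarz inequality,
\[
\|a\|^2\le m(b)\,\E\,\phi(R-1),\qquad\text{where }\phi(r)=\sum_{i=0}^ri^2=\frac{r^3}3+\frac{r^2}2+\frac r6 .
\]
Let $\xi_+$ and $\xi_-$ be the greatest distances traveled to the right and left of $j^*$ during the return. Then $R-1=\xi_++\xi_-$ and $P(\xi_\pm\ge i)=\mu(j^*\pm i)/\mu(j^*)$. Since $\phi(r+r')\le4\phi(r)+4\phi(r')$, we obtain $\|a\|^2\le4\varsigma^2$.

(c) Let $\tau\le n-1$ be the time at which the $T^2$ chain from $x$ reaches the basepoint $b$ of its class. The strong Markov property gives $U^rf_x=\E[U^{r-2\tau}]f_b$. The operator $\E[U^{r-2\tau}]$ is a contraction that commutes with $I-U^2$, so (b) applies.
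\end{proof}

Combining \eqref{block} with Lemma~\ref{poisson}(b) gives a bound that adapts to the width of $\mu$ without any tuning.

\begin{propn}
Suppose the sampler starts at a basepoint and makes one flip, at a uniformly chosen step among $t$. Then $d_2\le\min\{n-1,\,4\varsigma\}/t$.
\end{propn}

\subsubsection{Step 3}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{budget}]
The schedule in part (a) has $Q=T^r\Gamma_L^kT^{r'}$, where $L=\lfloor t/2k\rfloor$ and $r,r'\ge2n$. Put $\rho=2(n-1)/L$. Since $L\ge\frac t{2k}-1\ge\frac t{2k}\cdot\frac{n-1}n$, we have $\rho\le4kn/t$.

By \eqref{block} and parts (a) and (c) of Lemma~\ref{poisson},
\[
\|\Gamma_L^*f\|\le\rho\|f\|\quad(f\in H),\qquad \|\Gamma_L^*U^rf_x\|\le\rho/2 .
\]
Thus \eqref{error} gives $d_2\le\rho^k/2$.

Now let $k\ge2$, and let $x'$ be any state. Apply Lemma~\ref{poisson}(c) to the state with the opposite sign to $x'$, and conjugate by $S$. This gives $T^{r'}f_{x'}=(I-T^2)h$ with $\|h\|\le(n-1)/2$. By \eqref{block}, $\|\Gamma_LT^{r'}f_{x'}\|\le\rho/2$. Since $Q^*f_x\in H$,
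\[
|(Q^*f_x)(x')|=\bigl|\langle(\Gamma_L^*)^{k-1}U^rf_x,\ \Gamma_LT^{r'}f_{x'}\rangle\bigr|\le\rho^k/4 .
\]
Hence $d_\infty\le\rho^k/4$.
\end{proof}

\note This also yields the convergence considered in \cite{HL}, for all $n\ge2$ and with a constant independent of $\mu$. Take $\theta=1/n$ and $t=24n$. Let $Q_2$ and $Q_3$ be the matrices above for $k=2$ and $k=3$. In both cases $L\theta\ge1$, and $(1-\theta)^t\ge4^{-24}$. So the $t$-step matrix of the original sampler is at least $4^{-24}(Q_2+Q_3)$ entrywise. The two schedules end in opposite classes, and each has $d_\infty\le1/2$. Thus $(Q_2+Q_3)(x,\cdot)\ge m/2$, which is Doeblin's condition for the stationary distribution $m/2$.

\subsubsection{Step 4}

The lower bounds come from not knowing $\mu$. For the uniform target, the single block $\Gamma_n$ already produces an exact sample. We show that no schedule can do this well on all nearby geometric targets.

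Let $\mu(j)$ be proportional to $q^j$ with $0<q\le1$, and let $b=(+1,1)$. Fix $\omega=\pi l/n$ with $1\le l\le n-1$. For complex $y\ne0$, define
\[
A=\frac{y^{-1}-y}{2i\sin\omega},\qquad
B=\frac{y-e^{-2i\omega}y^{-1}}{2i\sin\omega},\qquad
\tilde B=\frac{e^{2i\omega}y^{-1}-y}{2i\sin\omega},\qquad
\Sigma(y)=\begin{pmatrix}A&\tilde B\\B&-A\end{pmatrix}.
\]
Expanding gives $A^2+B\tilde B=1$, so $\Sigma(y)^2=I$. For real $y$ we have $\bar A=-A$ and $\bar B=\tilde B$.

\begin{lemma}\label{plane}
Let $y=\sqrt q$ and $\lambda=ye^{i\omega}$. Define
\[
\psi(-1,j)=\lambda^{-j},\qquad\psi(+1,j)=A\lambda^{-j}+B\bar\lambda^{-j}.
\]
Then:
\begin{enumerate}[(a)]
\item $\psi(b)=1$, $T\psi=\lambda\psi$, and $\psi\in H$.
\item On the span of $\psi$ and $\bar\psi$, the matrix of $S$ is $\Sigma(y)$. The matrix of $T$ is $yD$, where $D=\operatorname{diag}(e^{i\omega},e^{-i\omega})$.
\item $\|\psi\|_\infty\le y^{-n}e^{|A|}$.
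\end{enumerate}
\end{lemma}

\begin{proof}
Direct substitution gives
\[
A\lambda^{-1}+B\bar\lambda^{-1}=1,\qquad A(\lambda-\bar\lambda)=1-q,\qquad A+B=\lambda^{-1}.
\]
The first identity says that $\psi(b)=1$, which is the eigenvalue equation at $(-1,1)$. At $(-1,j)$ with $j\ge2$, the equation is immediate. At $(+1,j)$ with $j<n$, we use $q=\lambda\bar\lambda$ and the second identity:
\[
q\psi(+1,j+1)+(1-q)\psi(-1,j)=(A\bar\lambda+1-q)\lambda^{-j}+B\lambda\bar\lambda^{-j}=\lambda\psi(+1,j).
\]
At $(+1,n)$, the equation follows from the third identity and $\lambda^n=\bar\lambda^n$. Since $\lambda^2\ne1$ and $U^2$ fixes the indicator of each class, $\psi\in H$.

The identity $S\psi=A\psi+B\bar\psi$ holds at $(-1,j)$ by definition. It holds at $(+1,j)$ because $\bar A=-A$ and $A^2+|B|^2=1$. Taking complex conjugates completes (b). For (c), note that $|A|+|B|=|A|+\sqrt{1+|A|^2}$, which lies between $1$ and $e^{|A|}$.
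\end{proof}

Given a schedule, define
\[
W(y)=\E\prod_{s=1}^t\Bigl(D\,\Sigma(y)^{\mathbf 1\{s\in F\}}\Bigr),\qquad G(y)=W_{11}(y)+W_{21}(y),
\]
with the product taken from left to right. Since $K=TS$, the matrix of $Q$ on the span of $\psi$ and $\bar\psi$ is $y^tW(y)$. Hence $y^tG(y)=(Q\psi)(b)=\langle\psi,Q^*f_b\rangle$. By \eqref{error} and Lemma~\ref{plane}(c), the error from $b$ for the target with $q=y^2$ satisfies
\begin{equation}\label{lower}
d_1\ge y^{t+n}e^{-|A|}\,|G(y)| .
\end{equation}

The key point is that $G$ has one value that no schedule can change. At $y=e^{-i\omega}$ we have $A=1$ and $B=0$. There $\Sigma$ fixes the first basis vector, so
\begin{equation}\label{pinned}
G(e^{-i\omega})=e^{i\omega t}.
\end{equation}
For the rest of this step, take $\omega=\pi/n$, so that $\sin\omega\ge2/n$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{budget}]
The entries of $y\Sigma(y)$ are polynomials of degree at most one in $y^2$. Since $|F|\le k$ and $|F|\equiv k\pmod2$, we can write $y^kG(y)=P(y^2)$ with $P$ a polynomial of degree at most $k$. By \eqref{pinned}, $|P(e^{-2i\omega})|=1$.

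Bernstein's inequality for ellipses implies that, for any real interval $[u,v]$ and any complex $z$,
\[
|P(z)|\le\left(\frac{2(|z-u|+|z-v|)}{v-u}\right)^k\max_{[u,v]}|P| .
\]
Apply it with $[u,v]=[1-\delta,1]$, $\delta=2k/t$, and $z=e^{-2i\omega}$. The base of the power is at most
\[
2+\frac{8\omega}\delta=2+\frac{4\pi t}{kn}\le\frac{13t}{kn}.
\]
So some $q=y^2\in[1-\delta,1]$ has $|G(y)|\ge|P(q)|\ge(kn/13t)^k$.

Because $t\ge8kn$, we have $\delta n\le1/4$, $\delta\le1/8$, and $t+n\le9t/8$. Therefore
\[
y^{t+n}\ge\exp\Bigl(-\frac{8\delta}7\cdot\frac{9t}{16}\Bigr)=e^{-9k/7},\qquad
|A|=\frac{1-q}{2y\sin\omega}\le\frac{\delta n}{4\sqrt{7/8}}\le\frac1{14}.
\]
Since $9/7+1/14<\log4$, inequality \eqref{lower} gives $d_1\ge(kn/52t)^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{unlimited}]
Put $y=e^{-\omega z}$ and $g(z)=G(e^{-\omega z})$. The entries of $\Sigma(y)$ have moduli $|\sinh(\omega z)|/\sin\omega$ and $|\sinh(\omega(i\pm z))|/\sin\omega$. As $0<\omega\le\pi/2$, there is an absolute constant $c_0\ge1$ with $\|\Sigma(y)\|\le c_0$ for $|z|\le2$.

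In the product defining $W$, move every $\Sigma$ to the right using $\Sigma^2=I$. This leaves $t$ factors, each equal to $D$ or $\Sigma D\Sigma$, followed by $I$ or $\Sigma$. Also $\|\Sigma D\Sigma\|\le1+c_0^2\|D-I\|\le e^{c_0^2\omega}$. Thus, whatever the number of flips,
\[
|g(z)|\le2c_0e^{c_0^2\omega t}\qquad(|z|\le2).
\]
Let $\varepsilon$ be the worst value of $d_1$ for the schedule. By \eqref{lower},
\[
|g(z)|\le\varepsilon\,e^{\omega(t+n)+c_0}\qquad(0\le z\le1).
\]

Let $\vartheta\in(0,1)$ be the harmonic measure of the slit, seen from $i$, in the domain $\{|z|<2\}\setminus[0,1]$. This is an absolute constant. The maximum principle for $\log|g|$ and \eqref{pinned} give
\[
1=|g(i)|\le\bigl(\varepsilon\,e^{\omega(t+n)+c_0}\bigr)^{\vartheta}\bigl(2c_0e^{c_0^2\omega t}\bigr)^{1-\vartheta}.
\]
Since $\omega t=\pi t/n\ge\pi$, it follows that $\varepsilon\ge e^{-ct/n}$ for an absolute constant $c$.
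\end{proof}

\subsubsection{Step 5}

We now prove Theorem~\ref{exact}. Here $n$ is fixed and $t\to\infty$. By our parity convention, there is exactly one flip. We use the classical identity
\begin{equation}\label{csc}
\sum_{l=1}^{n-1}\frac1{\sin^2(\pi l/n)}=\frac{n^2-1}3 .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{exact}]
Take the geometric target with $y=e^{-1/t}$. As $l$ runs from $1$ to $n-1$, the functions $\psi$ and $\bar\psi$ of Lemma~\ref{plane} have $2n-2$ distinct eigenvalues, so they form a basis of $H$. At $y=1$ the matrix $T$ is unitary and $|\psi|\equiv1$. Hence the Gram matrix of this basis tends to $2I$ as $t\to\infty$.

Whatever the flip time $s$, the diagonal entries of $y^tD^s\Sigma D^{t-s}$ are $y^te^{i\omega t}A$ and its complex conjugate. They have modulus $\sinh(1/t)/(e\sin\omega)$. By \eqref{csc}, the Hilbert-Schmidt norm of $Q$ on $H$ satisfies
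\[
\|Q|_H\|_{\mathrm{HS}}^2\ge(2-o(1))\,\frac{n^2-1}{3e^2t^2},
\]
uniformly over schedules. The functions $\mathbf 1_x/\sqrt{m(x)}$ form an orthonormal basis of $L^2(m)$, so the left side equals $\sum_xm(x)\|Q^*f_x\|^2$. Since $m$ has total mass $2$, some starting state has $d_2^2\ge(1-o(1))(n^2-1)/(3e^2t^2)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{exact}]
Place the flip at time $\sigma=r+\xi$, where $r=\lfloor t/4\rfloor$ and $\xi$ is binomial with parameters $N=\lfloor t/2\rfloor$ and $1/2$. Then $Q=\E[T^\sigma ST^{t-\sigma}]$.

For large $t$, Lemma~\ref{hit} shows that the sampler reaches a basepoint within $2n-2$ steps, before the flip. Condition on the time of this visit and use convexity of the norm. It is then enough to start at a basepoint $b$, with $r$ and $t$ both reduced by at most $2n-2$. This reduction does not affect the estimates below, so we keep the same notation.

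\medskip\noindent\emph{Compactness.} Choose a sequence of times and targets along which $t\,d_2$ approaches its upper limit. By passing to a subsequence, assume that $j^*$ and $b$ are fixed and that $\mu$ converges. Assume also that each ratio
\[
\varrho_j=\frac{\min\{\mu(j),\mu(j+1)\}}{\max\{\mu(j),\mu(j+1)\}}
\]
converges in $[0,1]$.

For a matrix $M$, write $\hat M(x,x')=\sqrt{m(x)/m(x')}\,M(x,x')$. In the rest of the proof, norms are Euclidean. We have $\hat S=S$ and $\hat T^{\top}=S\hat TS$. Each entry of $\hat K$ is $0$, $1$, $1-\varrho_j$, or $\sqrt{\varrho_j}$. So $T$ converges to a stochastic matrix $T_\infty$, and $\hat T$ converges to a real contraction $\hat T_\infty$. By continuity, these two limits have the same characteristic polynomial, and $T_\infty^s(b,b)=\hat T_\infty^s(b,b)$ for all $s$.

The proof of Lemma~\ref{hit} applies to $T_\infty$. Thus $T_\infty$ has one recurrent class, which contains $b$ and has period $2n'$ for some $n'\le n$. Its eigenvalues of modulus one are the $2n'$-th roots of unity, and each is simple.

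For large $t$, let $\Lambda$ be the set of $2n'$ simple eigenvalues of $\hat T$ that approach these roots. Let $\Pi_\lambda$ be their spectral projections. A contour integral around the remaining eigenvalues gives
\[
\hat T^s=\sum_{\lambda\in\Lambda}\lambda^s\Pi_\lambda+O(e^{-c's})
\]
with $c'>0$, uniformly along the sequence. Since $\hat T_\infty$ is a contraction, the $\Pi_\lambda$ converge to orthogonal projections with mutually orthogonal ranges.

\medskip\noindent\emph{Averaging over the flip.} For distinct $\lambda,\lambda'\in\Lambda$,
\[
\bigl|\E[\lambda^\sigma\lambda'^{\,t-\sigma}]\bigr|\le\bigl|(\lambda+\lambda')/2\bigr|^N,
\]
which is exponentially small in $t$. Both $\sigma$ and $t-\sigma$ are at least $t/5$ for large $t$. Hence, for some $c''>0$,
\begin{equation}\label{diagonal}
\hat Q=\sum_{\lambda\in\Lambda}\lambda^t\kappa_\lambda\Pi_\lambda+O(e^{-c''t}),\qquad\text{where }\ \Pi_\lambda S\Pi_\lambda=\kappa_\lambda\Pi_\lambda .
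\end{equation}

\medskip\noindent\emph{Bounding $\kappa_\lambda$.} Let $v$ be a unit right eigenvector of $\hat T$ for $\lambda$. Then $(Sv)^\top$ is a left eigenvector, so
\[
\Pi_\lambda=\frac{v(Sv)^\top}{v^\top Sv},\qquad\kappa_\lambda=\frac{v^\top v}{v^\top Sv},\qquad |v^\top Sv|=\|\Pi_\lambda\|^{-1}\to1 .
\]
The matrix $\Delta=I-\hat T^\top\hat T$ is real and positive semidefinite. The Cauchy-Schwarz inequality gives
\begin{equation}\label{LW}
|1-\lambda^2|\,|v^\top v|=|v^\top\Delta v|\le\bar v^\top\Delta v=1-|\lambda|^2 .
\end{equation}
Writing $|\lambda|=e^{-a}$, we have $(1-|\lambda|^2)|\lambda|^t\le2ae^{-at}\le2/(et)$. Therefore, if $\lambda\to e^{\pm i\pi l/n'}$ with $1\le l<n'$, then
\begin{equation}\label{mode}
|\lambda^t\kappa_\lambda|\le\frac{1+o(1)}{e\,t\sin(\pi l/n')} .
\end{equation}

\medskip\noindent\emph{Summing over eigenvalues.} The other two members of $\Lambda$ are exactly $\pm1$. In the present coordinates, $\Pi_1+\Pi_{-1}$ is the orthogonal projection onto $H^\perp$, and $\Pi_1(b,b)=m(b)/2$. Since $m(b)\ge1/n$, equations \eqref{error} and \eqref{diagonal} give
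\[
d_2=\frac1{\sqrt{m(b)}}\,\Bigl\|\sum_{\lambda\ne\pm1}\lambda^t\kappa_\lambda\,\Pi_\lambda(b,\cdot)\Bigr\|+O(e^{-c''t}).
\]

The rows $\Pi_\lambda(b,\cdot)$ converge to mutually orthogonal vectors. If $\lambda\to\zeta$, the squared length of the limiting row is the $(b,b)$ entry of the limiting projection. That entry is the Ces\`aro limit of $\zeta^{-s}T_\infty^s(b,b)$. Since $T_\infty^s(b,b)=0$ unless $2n'$ divides $s$, this limit is the same for every root $\zeta$. Taking $\zeta=1$ shows that it equals $\lim m(b)/2$.

Each $l$ in \eqref{mode} accounts for two eigenvalues. Hence, by \eqref{csc},
\[
\limsup\,t^2d_2^2\le\frac1{e^2}\sum_{l=1}^{n'-1}\frac1{\sin^2(\pi l/n')}=\frac{n'^2-1}{3e^2}\le\frac{n^2-1}{3e^2}.\qedhere
\]
\end{proof}

\section{Conclusion and Questions for Further Study}\label{conclusion}

For unimodal probabilities, one flip gives convergence in order $n$ steps in $L^2$, and two flips give it pointwise. With $k$ flips, the best possible error decays like $t^{-k}$. Taking $k$ of order $\log(1/\varepsilon)$ gives relative error $\varepsilon$ in order $n\log(1/\varepsilon)$ steps, from every starting state. By Theorem~\ref{unlimited}, no schedule is faster by more than a constant factor. The hardest targets are not irregular ones, since all of our lower bounds use geometric probabilities.

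Three questions remain. First, our pointwise bound uses one flip at each end of the run. We have not determined whether $\Err_\infty(n,t,1)$ is also of order $n/t$.

Second, Theorem~\ref{exact} concerns one flip and fixed $n$. Is the asymptotic formula uniform as $t/n\to\infty$, and what is the exact constant for $k\ge2$?

Third, our schedules do not look at the trajectory. A rule that observes the jumps learns something about $\mu$, and Step 4 does not apply to it. Can such a rule beat $t^{-k}$ with only $k$ flips?

\begin{thebibliography}{99}
\bibitem{ATS} S. Apers, F. Ticozzi, and A. Sarlette, Lifting Markov chains to mix faster: limits and opportunities, arXiv:1705.08253.
\bibitem{BCWZ} H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, Bounds for small-error and zero-error quantum algorithms, \emph{Proc. 40th IEEE FOCS} (1999), 358--368.
\bibitem{Cha} S. Chatterjee, Spectral gap of nonreversible Markov chains, arXiv:2310.10876.
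\bibitem{DHN} P. Diaconis, S. Holmes, and R. M. Neal, Analysis of a nonreversible Markov chain sampler, \emph{Ann. Appl. Probab.} 10 (2000), 726--752.
\bibitem{EL} A. Eberle and F. L\"orler, Relaxation times of non-reversible Markov processes, arXiv:2607.10801.
\bibitem{GO} K. K. Gade and M. L. Overton, Optimizing the asymptotic convergence rate of the Diaconis-Holmes-Neal sampler, \emph{Adv. in Appl. Math.} 38 (2007), 382--403.
\bibitem{Hil} M. Hildebrand, Analysis of the Diaconis-Holmes-Neal Markov chain sampler for log-concave probabilities, preprint, 2002.
\bibitem{HL} M. V. Hildebrand and C. J. Lange, An analysis of the Diaconis-Holmes-Neal Markov chain sampler under generalized unimodal underlying probabilities, arXiv:2604.27205.
\bibitem{LW} T. D. Lee and L. Wolfenstein, Analysis of CP-noninvariant interactions and the $K_1^0$, $K_2^0$ system, \emph{Phys. Rev.} 138 (1965), B1490.
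\bibitem{MT} S. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.
\bibitem{SF} B. Sz.-Nagy and C. Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}, North-Holland, 1970.
\end{thebibliography}

\end{document}
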